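\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}

\begin{document}

\title[Bivariate Order Statistics: A Short Proof]{A Short Proof of the Asymptotic Independence of Bivariate Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Falk and Wisheckel showed that two order statistics (os), one from each component of a bivariate sample, are asymptotically independent for five combinations of extreme, intermediate and central ranks, whatever the underlying copula. We deduce all five from one finite-sample inequality, which follows from a finite orthonormal expansion and the inequalities of Cauchy--Schwarz and Markov. For two intermediate os it also gives the best possible condition on the ranks.
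\end{abstract}

\maketitle

\section{Introduction}

Let $(U,V)$ be a random vector whose distribution function (df) is an arbitrary copula $C$, so that both components are uniform on $(0,1)$. Given an iid sample $(U_i,V_i)$, $1\le i\le n$, from $C$, we sort each component separately and obtain the order statistics (os) $U_{1:n}\le\dots\le U_{n:n}$ and $V_{1:n}\le\dots\le V_{n:n}$. The dependence between two random variables (rv) $Z$ and $W$ will be measured by
\[
\Delta(Z,W):=\sup_{x,y\in\R}\abs{P(Z\le x,W\le y)-P(Z\le x)P(W\le y)}.
\]

The univariate case $V=U$ is well understood. \citet{falkre88} gave a sharp bound for the dependence between sets of os, and \citet{szemo85} found the maximal correlation of two os; see also \citet{papxi13}. For a general copula, the joint limit of two extreme os or of two intermediate os can depend on $C$; see \citet{gal75} and \citet{chedehya97}, respectively.

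\citet[Theorem 3.1]{falkwi17} proved that, for five kinds of rank sequences $r=r(n)$ and $s=s(n)$, the os $U_{r:n}$ and $V_{s:n}$ are asymptotically independent under every copula. They first compute the conditional df of $U_{r:n}$ given $V_{s:n}$. This takes several pages and uses partial derivatives of $C$ as well as a result on point processes. They then apply the central limit theorem to the conditional df and integrate. The last step is written out for one of the five cases, the others being analogous.

Another route, which is classical, expresses the joint df of two os by the numbers of observations below two thresholds. These counts have a bivariate binomial distribution. \citet{bar01} studied the limits of bivariate os, and conditions under which they factorize, by means of such counts and characteristic functions. \citet{anjkota05} used the bivariate binomial distribution to represent the copula of two os, and gave conditions under which this copula has a Gaussian limit.

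We start from the same counts, but we avoid any bivariate limit argument by showing that
\begin{equation}\label{eqn:main_bound}
\Delta(U_{r:n},V_{s:n})\le\left(\frac{s(n-s+1)}{r(n-r+1)}\right)^{1/2}
\end{equation}
for all $n$, all ranks and all copulas. The right-hand side tends to zero in each of the five cases, so only the familiar univariate limits remain. No conditional distributions, derivatives of $C$ or characteristic functions are needed.

The first step towards \eqref{eqn:main_bound}, inequality \eqref{eqn:tensorization} below, is known. It is the binary case of the tensorization of maximal correlation due to \citet{wit75}. We include its standard proof by the Fourier--Walsh expansion (see \citet[Section 8.4]{odo14}); for the bivariate binomial distribution this expansion goes back to \citet{aitgo35}. What we add is the observation that four applications of Markov's inequality turn \eqref{eqn:tensorization} into the uniform bound \eqref{eqn:main_bound}, and the resulting proof of the theorem.

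\section{A Dependence Bound for Bivariate OS}

The following lemma is our only tool. Besides their definition, all it uses about os is the mean $E(V_{s:n})=s/(n+1)$ of a uniform os.

\begin{lemma}\label{lem:bound}
Inequality \eqref{eqn:main_bound} holds for every copula $C$, every $n\in\N$ and all $r,s\in\set{1,\dots,n}$.
\end{lemma}

For instance, if $n$ is odd, then the median of one component and the maximum of the other always satisfy $\Delta(U_{(n+1)/2:n},V_{n:n})\le 2/\sqrt n$.

\begin{proof}[Proof of Lemma \ref{lem:bound}]
Put $A:=\set{U_{r:n}\le u}$ and $B:=\set{V_{s:n}\le v}$. We may assume that $u,v\in(0,1)$, since otherwise $A$ or $B$ has probability $0$ or $1$. Consider the standardized indicators
\[
\xi_i:=\frac{1_{[0,u]}(U_i)-u}{\sqrt{u(1-u)}},\qquad
\zeta_i:=\frac{1_{[0,v]}(V_i)-v}{\sqrt{v(1-v)}},\qquad 1\le i\le n,
\]
and their correlation $\rho:=E(\xi_i\zeta_i)\in[-1,1]$. The covariance of the two indicators,
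\[
C(u,v)-uv=(1-v)P(U\le u,V\le v)-vP(U\le u,V>v),
\]
is a difference of two numbers in $[0,v(1-v)]$. Hence
\begin{equation}\label{eqn:rho}
\rho^2=\frac{(C(u,v)-uv)^2}{u(1-u)v(1-v)}\le\frac{v(1-v)}{u(1-u)}.
\end{equation}

The $2^n$ products $\xi_T:=\prod_{i\in T}\xi_i$, $T\subseteq\set{1,\dots,n}$, with $\xi_\emptyset=1$, are orthonormal by independence. They therefore form a basis of the $2^n$-dimensional space of all functions of $(\xi_1,\dots,\xi_n)$. The event $A$ occurs if and only if at least $r$ of the $\xi_i$ are positive, so $1_A$ is such a function, and
\[
1_A=P(A)+\sum_{T\ne\emptyset}a_T\xi_T,\qquad
\sum_{T\ne\emptyset}a_T^2=\operatorname{Var}(1_A)=P(A)P(A^c).
\]
In the same way we expand $1_B$ in the products $\zeta_T$, with coefficients $b_T$. The pairs $(\xi_i,\zeta_i)$ are independent and centered, so $E(\xi_T\zeta_S)$ equals $\rho^{\abs T}$ if $S=T$ and $0$ otherwise. As $\abs\rho^{\abs T}\le\abs\rho$ for $T\ne\emptyset$, the Cauchy--Schwarz inequality gives
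\begin{equation}\label{eqn:tensorization}
\begin{split}
\bigl(P(A\cap B)-P(A)P(B)\bigr)^2
&=\Bigl(\sum_{T\ne\emptyset}\rho^{\abs T}a_Tb_T\Bigr)^2\\
&\le\rho^2\,P(A)P(A^c)P(B)P(B^c).
\end{split}
\end{equation}

Let $N_u:=\sum_{i=1}^n1_{[0,u]}(U_i)$, so that $A=\set{N_u\ge r}$ and $A^c=\set{n-N_u\ge n-r+1}$. Markov's inequality, applied to $N_u$, $n-N_u$, $1-V_{s:n}$ and $V_{s:n}$, yields
\begin{align*}
P(A)&\le\frac{nu}{r}, & P(A^c)&\le\frac{n(1-u)}{n-r+1},\\
P(B)&\le\frac{n-s+1}{(n+1)(1-v)}, & P(B^c)&\le\frac{s}{(n+1)v}.
\end{align*}
When we insert these four bounds and \eqref{eqn:rho} into \eqref{eqn:tensorization}, the thresholds $u$ and $v$ cancel, and we are left with
\[
\bigl(P(A\cap B)-P(A)P(B)\bigr)^2\le\frac{n^2}{(n+1)^2}\cdot\frac{s(n-s+1)}{r(n-r+1)}.\qedhere
\]
\end{proof}

\section{Asymptotic Independence of Bivariate OS}

The limits below are built from three independent rv: two standard normal ones, $X$ and $Y$, and a rv $\eta_j$ with df $G_j(y)=e^y\sum_{i=0}^{j-1}(-y)^i/i!$, $y\le0$. All limits are taken as $n\to\infty$. We call a sequence $k=k(n)$ \emph{intermediate} if $k\to\infty$ and $k/n\to0$, and we abbreviate $\mu_r:=r/(n+1)$. The following is Theorem 3.1 of \citet{falkwi17}, with a weaker assumption in part (v).

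\begin{theorem}\label{theo:main}
For every copula $C$ and ranks $k=k(n)$, $j=j(n)$ in $\set{1,\dots,n}$, the following statements hold.
\begin{itemize}
\item[(i)] If $k$ is intermediate and $j$ is fixed, then
\[
\left(\frac n{\sqrt k}(U_{n-k+1:n}-\mu_{n-k+1}),\ n(V_{n-j+1:n}-1)\right)\to_D(X,\eta_j).
\]
\item[(ii)] If $k$ is intermediate and $j$ is fixed, then
\[
\left(\frac n{\sqrt k}(U_{k:n}-\mu_k),\ n(V_{n-j+1:n}-1)\right)\to_D(X,\eta_j).
\]
\item[(iii)] If $k/n\to\lambda\in(0,1)$ and $j$ is fixed, then
\[
\left(\sqrt n(U_{k:n}-\mu_k),\ n(V_{n-j+1:n}-1)\right)\to_D\left(\sqrt{\lambda(1-\lambda)}\,X,\eta_j\right).
\]
\item[(iv)] If $k/n\to\lambda\in(0,1)$ and $j$ is intermediate, then
\[
\left(\sqrt n(U_{k:n}-\mu_k),\ \frac n{\sqrt j}(V_{n-j+1:n}-\mu_{n-j+1})\right)\to_D\left(\sqrt{\lambda(1-\lambda)}\,X,Y\right).
\]
\item[(v)] If $k$ and $j$ are intermediate and $j/k\to0$, then
\[
\left(\frac n{\sqrt k}(U_{n-k+1:n}-\mu_{n-k+1}),\ \frac n{\sqrt j}(V_{n-j+1:n}-\mu_{n-j+1})\right)\to_D(X,Y).
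\]
\end{itemize}
\end{theorem}

In (v), Falk and Wisheckel assume $j/\sqrt k\to0$, which implies $j/k\to0$. We have not been able to compare (v) with the text of \citet{bar01}, and we claim no priority for the weaker assumption.

\begin{proof}
Each part concerns a pair $(U_{r:n},V_{s:n})$ with $r\in\set{k,n-k+1}$ and $s=n-j+1$, and in each part $j/k\to0$ and $\lim k/n<1$. By Lemma \ref{lem:bound},
\[
\Delta(U_{r:n},V_{s:n})^2\le\frac jk\cdot\frac{n-j+1}{n-k+1}\to0.
\]
Increasing affine transformations of the two rv do not change $\Delta$. The joint df of the normalized pair thus differs from the product of its marginal df by $o(1)$, and it suffices to check that the margins have the stated limits. These limits are classical (see \citet{reiss89}); we derive them for completeness.

Let $j$ be fixed and $y<0$. The event $\set{n(V_{n-j+1:n}-1)\le y}$ means that at most $j-1$ of the $V_i$ exceed $1+y/n$. For large $n$ the number of exceedances is binomial with parameters $n$ and $-y/n$, so the probability of this event tends to $G_j(y)$ by Poisson's limit theorem.

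Next let $r=r(n)$ be such that $\mu=\mu_r$ satisfies $n\mu(1-\mu)\to\infty$. Put $\sigma:=(\mu(1-\mu)/n)^{1/2}$ and $u:=\mu+\sigma x$ with fixed $x\in\R$. Since $\sigma=o(\mu(1-\mu))$, we have $u\sim\mu$ and $1-u\sim1-\mu$. The binomial rv $N_u$ therefore has standard deviation $\sqrt{nu(1-u)}\sim n\sigma\to\infty$, while $r-nu=\mu-n\sigma x$. The central limit theorem for binomial distributions gives
\[
P\left(\frac{U_{r:n}-\mu}{\sigma}\le x\right)=P(N_u\ge r)
=P\left(\frac{N_u-nu}{n\sigma}\ge-x+o(1)\right)\to P(X\le x).
\]
For $r\in\set{k,n-k+1}$ we have $\sigma\sim\sqrt k/n$ if $k$ is intermediate, and $\sigma\sim\sqrt{\lambda(1-\lambda)/n}$ if $k/n\to\lambda\in(0,1)$. This settles the first margin in all five parts. The same argument applied to $V_{n-j+1:n}$ settles the second margin in (iv) and (v).
\end{proof}

\begin{remark}
For intermediate $k$ and $j$, the convergence in (v) holds for every copula if and only if $\min(j/k,k/j)\to0$. Sufficiency follows as above, because Lemma \ref{lem:bound} can also be applied with the two components interchanged.

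For necessity take $V=U$ and write $(X_n,Y_n)$ for the pair in (v). The standard formula
\[
\operatorname{Cov}(U_{a:n},U_{b:n})=\frac{\mu_a(1-\mu_b)}{n+2},\qquad 1\le a\le b\le n,
\]
shows that $E(X_n^2+Y_n^2)\to2$ and $E(X_nY_n)\sim\min(j/k,k/j)^{1/2}$. Suppose that $(X_n,Y_n)\to_D(X,Y)$. As $E(X^2+Y^2)=2$, the sequence $X_n^2+Y_n^2$ is then uniformly integrable, and hence so is $X_nY_n$. It follows that $E(X_nY_n)\to E(XY)=0$, that is, $\min(j/k,k/j)\to0$.
\end{remark}

\end{document}
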